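# The Price of Undetectable Attacks on Multi-Kernel Clustering of Gaussian Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-kernel clustering (MKC) loses accuracy when some of its views are perturbed, but experiments cannot tell how much of this loss is unavoidable. We study the question in a high-dimensional Gaussian model with two clusters and $m$ equally informative views, a fraction $\alpha$ of which is attacked. An attack is *undetectable* if the attacked data have exactly the law of clean data. When the cluster indicator is relaxed to a random unit vector, we give a formula for the best overlap that any method can guarantee against such attacks. The formula is exact up to $1/(m-1)$ in squared overlap, and the average kernel attains it. At fixed signal strength, an attacker who knows the indicator causes a loss of order $\sqrt\alpha$, while one who sees only the data causes $O(\alpha)$.

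Deleting the attacked views matters only when the signal-to-noise ratio exceeds the recovery threshold by $O(\alpha)$. We show that, as $\alpha\to0$, an undetectable attack removes all but a vanishing share of the overlap even at an excess of $\frac4{\pi^2}\alpha\log^2(1/\alpha)$. This constant is sharp, also for unrestricted attacks. For binary labels we prove the same law against all algorithms, with the constant determined within a factor of 16. In this regime the attack needs no queries and alters a vanishing expected fraction of the samples. It is built from optimal transport, and we do not claim that it is efficient.

## 1. Introduction

Multi-kernel clustering merges the kernels of several views and clusters the samples with the leading eigenvectors of the result (Huang et al., 2012). Part of its appeal is redundancy. If a few views fail, the others should still reveal the clusters.

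Yu et al. (2025) tested this expectation against an adversary. Their black-box attack, AdvMKC, perturbs some samples in some views. It degrades both traditional and noise-resistant MKC methods, and it transfers between them. They also bound the drift of the learned kernel weights under perturbation.

These findings leave the limits of robustness open. A bound on the weights does not determine clustering quality, and an attack on existing methods does not exclude a better defence. Moreover, their attacker's objective (their Eq. (3)) involves the true labels, whereas AdvMKC optimizes a label-free reward (their Eq. (9)). This leads to our question: *How much damage can an imperceptible attack on a few views do to every clustering method, and does knowing the labels matter?* There are two obstacles. 1) A single attack must defeat all methods, including those that try to identify the attacked views. 2) Eigengap bounds control only the size of a perturbation and do not give exact answers.

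**Our Work.** We take imperceptibility literally and require the attack to preserve the law of the data. In a Gaussian model, this requirement fixes how the consensus eigenvector spreads its mass over the spectrum of the honest kernel. It does not fix the direction of that eigenvector relative to the labels within each part of the spectrum. Optimizing these directions solves the game. Our contributions are as follows.

- For a relaxed cluster indicator, we determine the value of the game against undetectable attacks, with and without label knowledge, up to $1/(m-1)$ in squared overlap (Theorem 5.1).
- We give a defence against arbitrary attacks that matches the label-aware value to leading order as $\alpha\to0$. Its running time is exponential in $m$ and polynomial in the sample size (Theorem 5.2).
- We locate the breakdown of clustering at an excess signal-to-noise ratio of order $\alpha\log^2(1/\alpha)$. The constant is $4/\pi^2$ for the relaxed indicator and lies in $[1/(4\pi^2),4/\pi^2]$ for binary labels (Theorem 5.4).
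- We show that the attack causing this breakdown needs, on average, only a vanishing fraction of the samples and a vanishing perturbation per sample.

## 2. Background and Related Work

### 2.1. Multi-Kernel Clustering

We observe $n$ samples in $m$ views, each with $d/m$ features:
$$X=[X_1,\dots,X_m]=\sqrt\beta\,xa^\top+Z\in\mathbb R^{n\times d}.\tag{1}$$
Here $x$ is a unit vector, and $a,Z$ have independent standard Gaussian entries. We fix $m$ and $\beta$ and let $n\to\infty$ with $d/n\to c>0$. We consider two priors.

- **Binary prior:** $x=y/\sqrt n$ with $y$ uniform on $\{\pm1\}^n$. Then (1) is a two-cluster Gaussian mixture with labels $y$.
- **Relaxed prior:** $x$ is uniform on the unit sphere. This mirrors the usual MKC relaxation of the cluster indicator to an orthonormal matrix.

For $T\subseteq[m]$, let $K_T=X_TX_T^\top/n$ be the sum of the linear kernels of the views in $T$, and let $u_T$ be its top eigenvector. The *average-kernel method* returns the top eigenvector $u$ of $K=K_{[m]}$.

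The following facts are classical (Baik et al., 2005; Baik & Silverstein, 2006; Bai & Silverstein, 2010; Benaych-Georges & Nadakuditi, 2012). The empirical spectrum of $K$ converges to the Marchenko–Pastur law
$$\mu_c(dz)=(1-c)_+\boldsymbol\delta_0+\frac{\sqrt{(z_+-z)(z-z_-)}}{2\pi z}\,\mathbf 1_{[z_-,z_+]}\,dz,\qquad z_\pm=(1\pm\sqrt c)^2 .$$
Suppose the *excess signal-to-noise ratio* $\delta=\beta^2c-1$ is positive. Then, in probability,
$$\lambda_{\max}(K)\to\lambda=\frac{(1+\beta)(1+\beta c)}\beta,\qquad\langle u,x\rangle^2\to q=\frac{\beta^2c-1}{\beta^2c+\beta},\tag{2}$$
and the largest and smallest of the other nonzero eigenvalues converge to $z_\pm$. Miolane (2017) computed the information-theoretic limits of (1) without an attacker. Yang et al. (2026) give sharp attack-free thresholds for multi-view models with correlated spikes.

### 2.2. Adversarial Attacks on Clustering

Biggio et al. (2013) and Yu et al. (2025) attack particular clustering algorithms, and Li et al. (2020) find optimal norm-bounded attacks on PCA. Awasthi et al. (2020) obtain near-optimal rates for subspace estimation under bounded perturbations. Charisopoulos & Damle (2022) and Singh & Vaswani (2023) estimate eigenspaces when whole blocks of data are corrupted. These works do not give the exact minimax overlap near the threshold.

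For block models, a label-aware adversary can move the recovery threshold (Moitra et al., 2016), while sufficiently small corruptions can be tolerated (Ding et al., 2023; Hopkins et al., 2026). Deng et al. (2021) separate poisoning attacks that see the data from those that do not. Our separation is between seeing the data and also seeing the labels.

Several of our tools are borrowed. Exact preservation of the law is Cachin's (1998) notion of steganographic security. Transport and concentration arguments for adversarial lower bounds appear in Bhagoji et al. (2019) and Mahloujifar et al. (2019). Spectral measures in the direction of a spike were computed by Noiry (2021). Lemma A.4 is in the spirit of the finite-rank free probability of Collins et al. (2018).

## 3. Threat Model

Fix $1\le t<m$, and put $\alpha=t/m$ and $p=1-\alpha$. We write $B$ for the set of attacked views and $S$ for the honest ones.

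**Attacker's Knowledge and Abilities.** The attacker sees $(x,X)$ and outputs $\tilde X$, which differs from $X$ in at most $t$ views. The attack is *undetectable* if $\tilde X$ and $X$ have the same law. It is *label-free* if $\tilde X$ is independent of $x$ given $X$. An undetectable attack therefore produces a genuine sample of (1), but for a different indicator.

**Defender's Knowledge and Abilities.** The defender knows the model and $t$. It sees $\tilde X$ and returns a unit vector $\hat x$. It may use any kernels, any randomness and unlimited computation.

**Attacker's Goals.** The attacker minimizes the *overlap* $(\mathbb E\langle\hat x,x\rangle^2)^{1/2}$. For a class of attacks, define
$$V^-=\sup_{\text{method}}\ \inf_{\text{attack}}\ \liminf_n\text{overlap},\qquad V^+=\inf_{\text{attack}}\ \sup_{\text{method}}\ \limsup_n\text{overlap}.$$
Every statement about $V$ below is asserted for both $V^-$ and $V^+$. In particular, an upper bound means that one attack works against all methods. We write $V_{\rm all}$, $V_{\rm und}$ and $V_{\rm free}$ for all attacks, undetectable attacks, and undetectable label-free attacks.

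**Assumption 3.1.** The honest views alone are above the threshold: $\beta^2pc>1$.

We assume this throughout. Let $\lambda_S$ and $q_S$ be the quantities (2) with $c$ replaced by $pc$. From now on $\mu=\mu_{pc}$, the numbers $z_\pm$ are its edges, and $z_*=(z_++\lambda_S)/2$.

## 4. Methodology

### 4.1. Overview

The *spectral measure* of a vector $w$ under a symmetric matrix puts mass $\langle w,b_i\rangle^2$ on the eigenvalue of each eigenvector $b_i$. Set
$$\lambda'=\lambda_S+\frac{\alpha\delta}\beta,\qquad f(z)=\frac{1+\beta}{\beta(\lambda_S-z)},\qquad g(z)=\frac{\alpha\lambda}{(\lambda_S-z)(\lambda'-z)}.$$
Lemma A.2 shows that, on clean data, the spectral measures of $x$ and $u$ under $K_S$ converge to
$$\nu_x=q_S\,\boldsymbol\delta_{\lambda_S}+f\mu,\qquad\nu_u=\frac{q_S}q\,\boldsymbol\delta_{\lambda_S}+g\mu.\tag{3}$$
An undetectable attack can change neither measure. Its best option is to make the attacked eigenvector $\tilde u$ point against $x$ throughout the bulk, which cancels their agreement along $u_S$.

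### 4.2. Label-Aware Attack

Fix $\tau>0$ and a small $\eta>0$. Choose $S$ uniformly among the sets of size $m-t$.

**Windows.** Split $(-\infty,z_*]$ into intervals $J_1,\dots,J_N$ whose endpoints avoid $0$ and $z_\pm$. We require $\mu_j:=\mu(J_j)>0$ and $\operatorname{diam}(J_j\cap\operatorname{supp}\mu)\le\eta/2$. Let $P_j$ be the spectral projector of $K_S$ on $J_j$, and let $n_j$ be its rank. Let $\mathcal E$ be the event that

- exactly one eigenvalue of $K_S$ exceeds $z_*$,
- $n_j-2\ge\frac23n\mu_j$ for every $j$, and
- eigenvalues in the same window differ by at most $\eta$.

Then $\mathbb P(\mathcal E)\to1$. Obtain $\bar K_S$ from $K_S$ by replacing the eigenvalues in each window by the smallest of them. Let $\bar u$ be the top eigenvector of $\bar K_S+K_B$. Define
$$\operatorname{dir}(w)=\operatorname{sgn}\langle w,u_S\rangle\cdot\big(P_jw/\|P_jw\|\big)_{j\le N},$$
which is a point of a product of spheres. Ties and zero vectors are resolved uniformly at random.

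**Perturbation.** On $\mathcal E$ the attacker proceeds as follows.

1. Form the noisy indicator $h=\sqrt\tau\,x+w/\sqrt n$, with $w$ standard Gaussian.
2. Given $X_S$, couple the law of $\operatorname{dir}(h)$ with the clean law of $\operatorname{dir}(\bar u)$ so as to minimize $\mathbb E\sum_j(n_j-2)\|\operatorname{dir}_j(h)+\operatorname{dir}_j(\bar u)\|^2$. Draw $\operatorname{dir}(\bar u)$ from this coupling, given $\operatorname{dir}(h)$.
3. Draw $\tilde X_B$ from the clean conditional law of $X_B$ given $X_S$ and $\operatorname{dir}(\bar u)$.

Off $\mathcal E$, the attacker draws $\tilde X_B$ from the clean conditional law given $X_S$. For every $S$, the matrix $\tilde X$ has the clean law. Hence the attack is undetectable, and $\tilde X$ is independent of $S$.

### 4.3. Label-Free Attack

Choose $S$ uniformly. Let $b_1=u_S,b_2,\dots,b_n$ be an eigenbasis of $K_S$, chosen uniformly on the null space. Put $\epsilon_1=1$, and let the other $\epsilon_i$ be independent signs with mean $-\min\{1,q_S/(q-q_S)\}$. The attacker outputs
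$$\tilde X_B=OX_B,\qquad O=\sum_i\epsilon_ib_ib_i^\top.$$
When $q_S\ge q/2$, this is the single reflection $O=2u_Su_S^\top-I$.

### 4.4. Defence against Arbitrary Attacks

Let $\nu_u'$ be the measure $\nu_u$ for the parameters $(\beta,pc,\alpha/p)$ in place of $(\beta,c,\alpha)$. For each set $T$ of $m-t$ views, compute $\tilde u_T$. The *discrepancy* of $T$ is the largest Lévy distance between $\nu_u'$ and the spectral measure of $\tilde u_T$ under $\tilde K_I$, over all $I\subset T$ with $|I|=m-2t$. The defender returns $\tilde u_T$ for a set of least discrepancy. This takes time $4^m\operatorname{poly}(n)$.

## 5. Theoretical Analysis

Define
$$\Phi=\Phi(\beta,c,\alpha)=\frac{q_S}{\sqrt q}-\int\sqrt{fg}\,d\mu,\qquad\Psi=\frac{2q_S-q}{\sqrt q}.$$

**Theorem 5.1 (Robustness curve).** *Under the relaxed prior,*
$$\Phi_+\le V_{\rm und}\le\sqrt{\Phi_+^2+\tfrac1{m-1}},\qquad\Psi_+\le V_{\rm free}\le\sqrt{\Psi_+^2+\tfrac q{m-1}}.$$
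*The average-kernel method achieves both lower bounds. It also achieves $V_{\rm und}\ge\Phi_+$ under the binary prior.*

The theorem allows a dishonest majority. It shows that, with many views and the relaxed prior, neither learned weights nor other kernels improve on the average linear kernel against undetectable attacks.

**Theorem 5.2 (Arbitrary attacks).** *Suppose $\beta^2(1-2\alpha)c>1$. Under either prior,*
$$\Phi(\beta,pc,\alpha/p)_+\le V_{\rm all}\le V_{\rm und}.$$
*The defence of Section 4.4 achieves the lower bound.*

**Corollary 5.3 (Value of the labels).** *Fix $\beta,c$ with $\delta>0$, use the relaxed prior, and let $\alpha\to0$. Then $V_{\rm free}=\sqrt q-O(\alpha)$, whereas both $V_{\rm und}$ and $V_{\rm all}$ equal*
$$\sqrt q-(1+o(1))\sqrt{\frac{\alpha\lambda(1+\beta)}\beta}\int\frac{d\mu_c(z)}{(\lambda-z)^{3/2}}.$$

The last integral diverges logarithmically at the threshold. This produces the following law.

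**Theorem 5.4 (Breakdown).** *Fix $c,s>0$. After $n\to\infty$, let $\alpha=t/m\to0$ along any sequence, with*
$$\delta\sim s\cdot\frac4{\pi^2}\,\alpha\log^2\frac1\alpha .$$
*Let $V$ be either $V_{\rm und}$ or $V_{\rm all}$.*

1. *Under the relaxed prior, $V/\sqrt q\to\big(1-\frac1{\sqrt s}\big)_+$.*
2. *Under the binary prior, $\big(1-\frac1{\sqrt s}\big)_+-o(1)\le V/\sqrt q\le\big(1-\frac1{4\sqrt s}\big)_++o(1)$.*
3. *Both upper bounds are achieved by undetectable attacks for which the expected fraction of modified samples and $\mathbb E\|\tilde X-X\|_F^2/n$ tend to zero.*

In this regime $q_S/q\to1$, so a defender who was told $B$ could discard those views at no leading-order cost. Under the relaxed prior, Theorem 5.1 shows that undetectable label-free attacks are also harmless. Yet a label-aware attacker drives the relative overlap of every method to zero when $s\le1$, or when $s\le1/16$ for binary labels. This applies even to a single attacked view, for which the breakdown scale is $(\log m)^2/m$. For comparison with part 3, Yu et al. (2025) modify 10% of the samples, by an amount proportional to the square root of the dimension.

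All proofs are in Appendix A.

## 6. Conclusion

We determined the cost of undetectable attacks in a Gaussian multi-view model with a relaxed indicator, and the order of the breakdown scale for binary labels. The attacks transfer to all methods because the attacked data are a valid sample for a wrong clustering. Several questions remain open: the sharp constant for binary labels, an efficient label-aware attack, a defence polynomial in $m$, and extensions to more clusters and unequal views.

## References

- Awasthi, Chen, Vijayaraghavan. Estimating principal components under adversarial perturbations. COLT, 2020.
- Bai, Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- Baik, Ben Arous, Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
- Baik, Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. J. Multivariate Anal., 2006.
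- Benaych-Georges, Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. J. Multivariate Anal., 2012.
- Bhagoji, Cullina, Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- Biggio et al. Is data clustering in adversarial settings secure? AISec, 2013.
- Cachin. An information-theoretic model for steganography. Information Hiding, 1998.
- Charisopoulos, Damle. Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127, 2022.
- Collins, Hasebe, Sakuma. Free probability for purely discrete eigenvalues of random matrices. J. Math. Soc. Japan, 2018.
- Collins, Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys., 2006.
- Deng et al. A separation result between data-oblivious and data-aware poisoning attacks. NeurIPS, 2021.
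- Ding, d'Orsi, Hua, Steurer. Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. COLT, 2023.
- Hopkins, Hua, Mohanty, Rajaraman, Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
- Huang, Chuang, Chen. Multiple kernel fuzzy clustering. IEEE Trans. Fuzzy Syst., 2012.
- Li, Lai, Cui. On the adversarial robustness of subspace learning. IEEE Trans. Signal Process., 2020.
- Mahloujifar, Diochnos, Mahmoody. The curse of concentration in robust learning. AAAI, 2019.
- Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.
- Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.
- Moitra, Perry, Wein. How robust are reconstruction thresholds for community detection? STOC, 2016.
- Noiry. Spectral measures of spiked random matrices. J. Theoret. Probab., 2021.
- Otto, Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.
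- Singh, Vaswani. Byzantine-resilient federated PCA and low rank column-wise sensing. arXiv:2309.14512, 2023.
- Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.
- Yang, Sen, Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.
- Yu, Liang, Liang, Liu, Liu, Liu. On the adversarial robustness of multi-kernel clustering. ICML, 2025.

## A. Proofs

Limits of random quantities are in probability as $n\to\infty$. There are finitely many sets of views, so limits that hold for each set hold for all sets simultaneously. They therefore also hold for sets chosen from the data.

### A.1. Proof of Theorem 5.1

We use four lemmas and one proposition. The statistics in Lemmas A.2 and A.4 are unchanged when $x$ and $X$ are rotated together. Their laws are thus the same under both priors, and we prove those lemmas under the relaxed prior.

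**Lemma A.1.** *Under the relaxed prior, on an enlarged probability space, $\|X/\sqrt n-Y\|\to0$, where*
$$Y=\sqrt\lambda\,uv^\top+(I-uu^\top)W(I-vv^\top)/\sqrt n .$$
*Here $u,v,W$ are independent, $v$ is a uniform unit vector, and $W$ is standard Gaussian.*

*Proof.* The law of $X$ is invariant under left and right rotations. Its singular vector matrices may therefore be taken Haar distributed and independent of each other and of the singular values. Replace the top singular value of $X/\sqrt n$ by $\sqrt\lambda$. Replace the others by those of an independent $(n-1)\times(d-1)$ Gaussian matrix divided by $\sqrt n$. The result has the law of $Y$.

The two lists of remaining singular values have the same limiting distribution. Its support is an interval, and the extremes of both lists converge to the endpoints. Hence the ordered lists are uniformly close. ∎

**Lemma A.2.** *For $|S|=m-t$, the spectral measures of $x$ and $u$ under $K_S$ converge weakly to (3).*

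*Proof.* The transform $G(z)=\int(z-z')^{-1}d\mu(z')$ solves
$$zG^2-(z+1-pc)G+1=0,$$
and the other root is $G^-=1/(zG)$. Noting that $\lambda'=(p+\beta)(1+\beta c)/\beta$, substitution gives
$$G(\lambda_S)=\frac1{1+\beta pc},\qquad G(\lambda')=\frac1{1+\beta c}.\tag{4}$$
These are the correct roots because both are below $G(z_+)=1/(1+\sqrt{pc})$, by Assumption 3.1.

If a matrix $A$ has first row $r^\top$ and remaining rows $A'$, the Schur complement formula gives
$$[(z-AA^\top)^{-1}]_{11}=\big(z-z\,r^\top(z-A'^\top A')^{-1}r\big)^{-1}.\tag{5}$$

**1) The measure of $x$.** Use a basis starting with $x$. The rows of $X_S$ are then independent standard Gaussian vectors, with the first multiplied by $\sqrt{1+\beta}$. Apply (5), concentration of quadratic forms, and the identity $zG+pc-1=z-1/G$. The limiting transform is
$$\frac1{z-(1+\beta)(z-1/G)}=\frac G{1+\beta-\beta zG}=\frac1{z-\lambda_S}+f(z)G(z).$$
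For the last step, multiply the numerator and denominator by $1+\beta-\beta zG^-$. The limit measure is therefore $f\mu$ plus an atom at $\lambda_S$. By (4), $\int f\,d\mu=1-q_S$.

**2) The measure of $u$.** Replace $X/\sqrt n$ by $Y$ and use a basis starting with $u$. The first row of $Y_S$ is $\sqrt\lambda\,v_S^\top$, where $\|v_S\|^2\to p$. The other rows are independent $N(0,(I-v_Sv_S^\top)/n)$ vectors. Their variance along $v_S$ is asymptotic to $\alpha/n$.

Apply (5) to $Y_S$. Then apply it to the transpose of the remaining rows, in a basis starting with $v_S/\|v_S\|$. The limiting transform is
$$G_u=\frac1{z-p\lambda/(1-\alpha G)}=\frac{1-\alpha G}{z-p\lambda-\alpha zG}.\tag{6}$$
By (4), the last denominator vanishes at $\lambda_S$ and equals $\alpha(\beta^2c-p)/\beta\ne0$ at $\lambda'$.

Multiply the numerator and denominator by $z-p\lambda-\alpha zG^-$. The denominator becomes
$$(z-p\lambda)^2-\alpha(z-p\lambda)(z+1-pc)+\alpha^2z=p(z-\lambda_S)(z-\lambda').$$
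Indeed, the left side has leading coefficient $p$, root $\lambda_S$ and constant term $p\lambda_S\lambda'$. The numerator becomes $\alpha p\lambda G$ plus a linear polynomial.

Thus $G_u-gG$ is rational, with poles only at $\lambda_S$ and $\lambda'$. The limit measure is $g\mu$ plus possible atoms at these points. There is no atom at $\lambda'$, since (6) is finite there. Finally,
$$\int g\,d\mu=\frac{\alpha\lambda\,(G(\lambda_S)-G(\lambda'))}{\lambda'-\lambda_S}=\frac{\alpha\beta c(1+\beta)}{\delta(1+\beta pc)}=1-\frac{q_S}q.\qquad∎$$

Below, $f_j$ and $g_j$ denote the $\mu$-averages of $f$ and $g$ on $J_j$. Both functions are continuous and positive on $\operatorname{supp}\mu$.

**Lemma A.3.** *If the spectral measure of a unit vector $w$ under $K_S$ converges to $\nu_u$, then $|\langle x,w\rangle|\ge\Phi-o_{\mathbb P}(1)$.*

*Proof.* On $\mathcal E$, the Cauchy–Schwarz inequality gives
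$$|\langle x,w\rangle|\ge|\langle x,u_S\rangle\langle w,u_S\rangle|-\sum_j\|P_jx\|\|P_jw\|\to\frac{q_S}{\sqrt q}-\sum_j\mu_j\sqrt{f_jg_j}.$$
Let $\eta\to0$. ∎

The next lemma shows that a defender who does not know $S$ can essentially use only the component of $\varphi(K_S)u$ along $u$.

**Lemma A.4.** *Let $\varphi$ be bounded and $\nu_u$-almost everywhere continuous, with $\int\varphi^2d\nu_u\le1$. For clean data put $\xi_S=\varphi(K_S)u$. Averaging over all $S$ of size $m-t$,*
$$\big\|\operatorname{avg}_S\xi_S\xi_S^\top\big\|\le\Big(\int\varphi\,d\nu_u\Big)^2+\frac1{m-1}+o_{\mathbb P}(1).$$

*Proof.* By Lemma A.2 and approximation in $L^2(\nu_u)$, we may assume that $\varphi$ is a polynomial. We may then replace $X/\sqrt n$ by $Y$. Let $\Pi_S$ project onto the features of the views in $S$, and write
$$A=Y^\top Y=\lambda vv^\top+(I-vv^\top)A_0(I-vv^\top),$$
where $A_0$ is a Wishart matrix independent of $v$. Since $u=Yv/\sqrt\lambda$, we have $\xi_S=Y\varphi(\Pi_SA)v/\sqrt\lambda$.

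Put $Q_S=(\Pi_S-pI)/\sqrt{p\alpha}$. It has trace zero, and
$$\varrho(S,T):=\tfrac1d\operatorname{Tr}Q_SQ_T=\langle\chi_S,\chi_T\rangle,\qquad\chi_S=\frac{\mathbf 1_S-p\mathbf 1}{\sqrt{mp\alpha}}\in\mathbb R^m.$$
Let $H_0=1,H_1,\dots$ be the orthonormal polynomials of the limiting spectrum of $A_0$. For $k\ge1$ and $\mathbf i=(i_1,\dots,i_k)$ with $i_1,\dots,i_{k-1}\ge1$ and $i_k\ge0$, define the word
$$e_S(\mathbf i)=H_{i_k}(A_0)Q_S\cdots H_{i_1}(A_0)Q_S\,v.$$

Quadratic forms in $v$ concentrate at normalized traces. Also, $A_0$ is orthogonally invariant, so it is asymptotically free from the family $(\Pi_S)_S$ (Collins & Śniady, 2006). That is, alternating products of centred elements have vanishing normalized trace. Cancelling matching letters one pair at a time gives
$$\langle v,e_S(\mathbf i)\rangle\to0,\qquad\langle e_S(\mathbf i),e_T(\mathbf j)\rangle\to\varrho(S,T)^k\,\mathbf 1\{\mathbf i=\mathbf j\}.$$

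The span of $v$ and the words $e_S(\mathbf i)$ is invariant under $\Pi_S$, because $Q_S^2\in\operatorname{span}\{I,Q_S\}$. Moreover, $Av=\lambda v$ and $Ae_S(\mathbf i)=A_0e_S(\mathbf i)+o_{\mathbb P}(1)$. The vector $A_0e_S(\mathbf i)$ is a combination of words with the same $k$. Hence, up to $o_{\mathbb P}(1)$, the vector $\varphi(\Pi_SA)v$ is a finite combination of $v$ and words, with coefficients independent of $S$. It follows that
$$\langle\xi_S,\xi_T\rangle\to w_0+\sum_{k\ge1}w_k\,\varrho(S,T)^k.$$
Here $w_0=\lim\langle u,\xi_S\rangle^2=(\int\varphi\,d\nu_u)^2$. Each $w_k$ is nonnegative because $A_0\succeq0$. Taking $T=S$ shows that $\sum_kw_k\le1$.

By symmetry, $\operatorname{avg}_S\chi_S\chi_S^\top$ is $1/(m-1)$ times the projector onto $\mathbf 1^\perp$. So the matrix $\varrho/\binom mt$ has norm $1/(m-1)$. Entrywise multiplication by the correlation matrix $\varrho$ does not increase operator norms, so the same bound holds for every entrywise power. Finally, $\operatorname{avg}_S\xi_S\xi_S^\top$ has the same norm as the Gram matrix of the $\xi_S$ divided by $\binom mt$. ∎

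We now analyse the label-aware attack under both priors. Let $h'=\sqrt\tau x+w'/\sqrt n$ be a second noisy indicator with fresh noise. Let $\mathsf P$ be the clean law of $(X,h,h')$ under the prior in force, and let $\mathsf P_{\rm rel}$ be its law under the relaxed prior. Set
$$\kappa=\limsup_n\tfrac1n\mathrm{KL}(\mathsf P\|\mathsf P_{\rm rel}),\qquad M=f(z_+),\qquad\Phi_\tau=\frac{q_S}{\sqrt q}-\int\sqrt{fg}\sqrt{\frac{\tau f}{1+\tau f}}\,d\mu.$$

**Proposition A.5.** *Given $\tau,\varepsilon>0$, if $\eta$ is small enough, the attack of Section 4.2 limits the asymptotic overlap of every method to*
$$\sqrt{\Phi_\tau^2+\tfrac1{m-1}}+\sqrt{12M\kappa}+\sqrt{12\kappa/\tau}+\varepsilon.$$

*Proof.* The vectors whose norms we estimate have bounded fourth moments. Hence $o_{\mathbb P}(1)$ errors and the complement of $\mathcal E$ are negligible in $L^2$. In steps 1–3, $S$ is fixed.

**1) An invariant reference law.** Under the relaxed prior, the posterior of $x$ given $X_S$ has density on the sphere proportional to
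$$\exp\Big(\frac{n\beta}{2(1+\beta)}\,x^\top K_Sx\Big).\tag{7}$$
Replacing $K_S$ by $\bar K_S$ changes the normalized density by a factor of at most $e^{\eta n}$. Let $\bar{\mathsf P}$ be the law of $(X_B,h,h')$ when $x$ is drawn from the modified density. It is invariant under independent rotations of the ranges of the $P_j$. The chain rule gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(\mathsf P(\cdot\mid X_S)\,\|\,\bar{\mathsf P})\big]\le n(\kappa+\eta)+o(n).\tag{8}$$

**2) Only a linear function of $h$ can be estimated.** Define
$$\bar x=\frac{\langle h,u_S\rangle}{\sqrt\tau}u_S+\sum_j\frac{\sqrt\tau f_j}{1+\tau f_j}P_jh.$$
The output $\hat x$ is a function of $(X_S,h)$ and independent randomness. In particular it is independent of $w'$, so $\langle\hat x,x\rangle=\langle\hat x,h'\rangle/\sqrt\tau+o_{\mathbb P}(1)$.

By Lemma A.2, both $\|P_jh\|^2$ and $\|P_jh'\|^2$ tend to $\mu_j(1+\tau f_j)$, and $\langle P_jh,P_jh'\rangle\to\tau\mu_jf_j$. Let $\omega_j$ be the unit direction of the part of $P_jh'$ orthogonal to $P_jh$. The squared length of that part tends to
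$$\sigma_j^2=\mu_j\frac{1+2\tau f_j}{1+\tau f_j}\le2\mu_j.$$
Therefore
$$\langle\hat x,x-\bar x\rangle=L/\sqrt\tau+o_{\mathbb P}(1),\qquad L=\sum_j\sigma_j\langle\hat x,\omega_j\rangle.$$

Under $\bar{\mathsf P}$, given $h$, the $\omega_j$ are independent uniform unit vectors in spaces of dimension $n_j-1$. So $L$ is sub-Gaussian with variance proxy at most $\max_j\sigma_j^2/(n_j-1)\le3/n$. Hence $\mathbb E_{\bar{\mathsf P}}\,e^{nL^2/12}\le\sqrt2$. Combining (8) with the entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ gives
$$\mathbb E\langle\hat x,x-\bar x\rangle^2\le12(\kappa+\eta)/\tau+o(1).\tag{9}$$

**3) The coupling aligns $\bar x$ with a function of $\tilde u$.** Under $\bar{\mathsf P}$, both $\operatorname{dir}(h)$ and $-\operatorname{dir}(\bar u)$ are uniform on the product of spheres. Give the $j$-th sphere radius $\sqrt{n_j-2}$. The product then has Ricci curvature 1, so its uniform law satisfies $W_2^2\le2\,\mathrm{KL}$ (Otto & Villani, 2000). By (8), data processing and the triangle inequality for $W_2$, the attacker's coupling satisfies
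$$\mathbb E\,\mathbf 1_{\mathcal E}\sum_j(n_j-2)\|\operatorname{dir}_j(h)+\operatorname{dir}_j(\bar u)\|^2\le8n(\kappa+\eta)+o(n).\tag{10}$$
In (10) and below, $\bar u$ is computed from $\tilde X$.

Put $\rho_j^2=\mu_j\tau f_j^2/(1+\tau f_j)$, so that $\rho_j^2\le M\mu_j$. Let $\varphi=\sqrt q$ above $z_*$, and let $\varphi=-\rho_j/\sqrt{\mu_jg_j}$ on $J_j$. This function is bounded uniformly in $\eta$. Since $\tilde X$ has the clean law and $\tilde K_S=K_S$, Lemma A.2 gives, for suitable signs,
$$\pm\bar x=\sqrt{q_S}\,u_S+\sum_j\rho_j\operatorname{dir}_j(h)+o_{\mathbb P}(1),$$
$$\pm\varphi(K_S)\tilde u=\sqrt{q_S}\,u_S-\sum_j\rho_j\operatorname{dir}_j(\tilde u)+o_{\mathbb P}(1).$$

The matrix $\tilde K$ has a positive limiting eigengap. By the Davis–Kahan theorem, $\|\tilde u-\bar u\|=O(\eta)$ with probability tending to one, after aligning signs. On that event,
$$\sum_j\rho_j^2\|\operatorname{dir}_j(\tilde u)-\operatorname{dir}_j(\bar u)\|^2\le4\sum_j\rho_j^2\frac{\|P_j(\tilde u-\bar u)\|^2}{\|P_j\tilde u\|^2}=O(\eta^2)+o_{\mathbb P}(1).$$
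Together with (10) and $\rho_j^2/(n_j-2)\le3M/(2n)$, this yields
$$\Big(\mathbb E\min_\pm\|\bar x\pm\varphi(K_S)\tilde u\|^2\Big)^{1/2}\le\sqrt{12M(\kappa+\eta)}+O(\eta)+o(1).\tag{11}$$

**4) Averaging over $S$.** We have $\int\varphi^2d\nu_u=q_S+\sum_j\rho_j^2\le1$. The matrix $\tilde X$ has the clean law and is independent of $S$. Lemma A.4 therefore gives
$$\mathbb E\langle\hat x,\varphi(K_S)\tilde u\rangle^2\le\Big(\int\varphi\,d\nu_u\Big)^2+\frac1{m-1}+o(1).$$
As $\eta\to0$, the integral tends to $\Phi_\tau$. Combine this bound with (9) and (11) by the triangle inequality in $L^2$. ∎

We can now prove Theorem 5.1.

*Proof.* **1) Label-aware attacks.** If $\tilde X$ has the clean law, the spectral measure of $\tilde u$ under every $\tilde K_S$ converges to $\nu_u$. For the honest set, $\tilde K_S=K_S$. Lemma A.3 then gives the lower bound under either prior.

Under the relaxed prior, $\kappa=0$. The function $\Phi_\tau$ is continuous in $\tau$. It tends to $q_S/\sqrt q>0$ as $\tau\to0$ and to $\Phi$ as $\tau\to\infty$. Thus $\inf_\tau|\Phi_\tau|\le\Phi_+$, and Proposition A.5 gives the upper bound.

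**2) Label-free attacks.** Take an eigenbasis $u=u_1,u_2,\dots$ of the clean $K$, chosen uniformly on the null space. By (7) with $K$ in place of $K_S$, the coordinates of $x$ in this basis have independent symmetric signs given $X$. The limiting spectral measure of $x$ has atoms only at the outlier and possibly at zero, so $\max_{i\ge2}\langle x,u_i\rangle^2\to0$. For every label-free attack and every method, it follows that
$$\mathbb E\langle\hat x,x\rangle^2=q\,\mathbb E\langle\hat x,u\rangle^2+o(1).\tag{12}$$

If the attack is also undetectable, both $\langle u,u_S\rangle^2$ and $\langle\tilde u,u_S\rangle^2$ tend to $q_S/q$. Hence $|\langle u,\tilde u\rangle|\ge2q_S/q-1-o_{\mathbb P}(1)$, and (12) gives the lower bound.

Now consider the attack of Section 4.3. The density (7) is invariant under $O$. So, given $X_S$ and $O$, the matrix $OX_B$ has the clean conditional law. The attack is therefore undetectable, $\tilde X$ is independent of $S$, and the signs $\epsilon_i$ are independent of $\tilde X$.

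Since $\tilde K=OKO$, we have $u=\pm O\tilde u$. Let $\varphi=1$ above $z_*$ and $\varphi=\mathbb E\epsilon_2$ below it. Averaging over the signs,
$$\mathbb E\langle\hat x,u\rangle^2\le\mathbb E\langle\hat x,\varphi(K_S)\tilde u\rangle^2+\mathbb E\max_{i\ge2}\langle\tilde u,b_i\rangle^2.$$
The last term vanishes by the same argument about atoms. Also $\int\varphi\,d\nu_u=(2q_S/q-1)_+$. Lemma A.4 and (12) finish the proof. ∎

### A.2. Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* Any $m-t$ clean views form an instance of (1) with aspect ratio $pc$. By hypothesis, the parameters $(\beta,pc,\alpha/p)$ satisfy Assumption 3.1. By Lemma A.2, the discrepancy of an honest set $S$ of size $m-t$ tends to zero. So does the discrepancy of the selected set $T$.

Choose $I\subseteq S\cap T$ with $|I|=m-2t$. Then $\tilde K_I=K_I$, and the spectral measure of $\tilde u_T$ under this matrix tends to $\nu_u'$. Lemma A.3, applied with the parameters $(\beta,pc,\alpha/p)$, gives the lower bound. The upper bound holds because undetectable attacks are a subclass of all attacks. ∎

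*Proof of Corollary 5.3.* As $\alpha\to0$, we have $q_S=q-O(\alpha)$ and $\lambda_S,\lambda'\to\lambda$. Also $\mu\to\mu_c$ weakly, with supports bounded away from $\lambda$. Hence $\Psi=\sqrt q-O(\alpha)$, and both $\Phi(\beta,c,\alpha)$ and $\Phi(\beta,pc,\alpha/p)$ have the stated expansion. Apply Theorems 5.1 and 5.2, using $1/(m-1)\le2\alpha$. ∎

### A.3. Proof of Theorem 5.4

The first lemma shows that the two priors are close in relative entropy near the threshold.

**Lemma A.6.** *Under the binary prior, for $\delta,\tau\le1$, we have $\kappa\le C(\delta^4+\tau^2)$, where $C$ depends only on $c$.*

*Proof.* Let $F=(X,h,h')$. By rotation invariance, $\mathrm{KL}(\mathrm{law}(F\mid x)\|\mathsf P_{\rm rel})$ is the same for all unit vectors $x$. Averaging it under each prior gives
$$\mathrm{KL}(\mathsf P\|\mathsf P_{\rm rel})=I_{\rm rel}(x;F)-I_{\rm bin}(x;F).$$

We make two reductions. Both use the fact that these mutual informations, divided by $n$, are uniformly Lipschitz in the squared signal amplitudes, by the I-MMSE identity.

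First, $I_{\rm rel}\le I_{\rm Gauss}+o(n)$, where the latter uses $x\sim N(0,I/n)$. To see this, write $I(x;F)\ge I(x;F\mid\|x\|)$ and use $\mathbb E|\|x\|^2-1|\to0$.

Second, $(h,h')$ is equivalent to one noisy indicator of strength $2\tau$. It can be absorbed into (1) by giving the entries of $a$ a mean $a_0$ with $\beta ca_0^2=2\tau$. Indeed, after a rotation of the features, this model has $d-1$ ordinary columns and one column with loading $a_0\sqrt d+N(0,1)$. Revealing that loading, or adding one ordinary column, changes the information about $x$ by $O(1)$.

Also, $I(a;X\mid x)=\frac d2\log(1+\beta)+o(n)$ under both the Gaussian and the binary prior. It therefore suffices to compare $I((x,a);X)$ under these two priors.

We use Theorem 1 and Corollary 1 of Miolane (2017). For a scalar random variable $U$ and $\zeta\sim N(0,1)$, put
$$\psi_U(\gamma)=\tfrac\gamma2\mathbb EU^2-I(U;\sqrt\gamma U+\zeta),\qquad F_U(\gamma)=\mathbb E\big[U\,\mathbb E[U\mid\sqrt\gamma U+\zeta]\big].$$
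Suppose $\sqrt nx$ and $a$ have i.i.d. nondegenerate entries, distributed as $U$ and $U'$, with finite second moments. Then
$$\tfrac1nI((x,a);X)\to\tfrac{\beta c}2\mathbb EU^2\,\mathbb EU'^2-\sup_{r'\ge0}\inf_{r\ge0}\Big\{\psi_U(\beta cr')+c\psi_{U'}(\beta r)-\tfrac{\beta c}2rr'\Big\},$$
and the extremum is attained at a point with $r=F_U(\beta cr')$ and $r'=F_{U'}(\beta r)$.

Let $(r,r')$ be such a point for binary $U$ and $U'\sim N(a_0,1)$, and put $\gamma=\beta cr'$. Only the first term in braces depends on $U$. Using the same $r'$ for Gaussian $U$ gives
$$\kappa\le\psi_{\rm bin}(\gamma)-\psi_{\rm Gauss}(\gamma)=\mathrm{KL}\big(\mathrm{law}(\sqrt\gamma\,y_1+\zeta)\,\|\,N(0,1+\gamma)\big).$$
This is at most the $\chi^2$-divergence, whose Hermite expansion is
$$\sum_{k\ge1}\Big(\frac\gamma{1+\gamma}\Big)^k\frac{(\mathbb E\,\mathrm{He}_k(y_1))^2}{k!}.$$
The terms with $k\le3$ vanish, and $\mathrm{He}_k(1)^2/k!$ is bounded by Cramér's inequality. So $\kappa=O(\gamma^4)$.

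It remains to bound $\gamma$. Put $\ell=\gamma+\sqrt\gamma\zeta$. Gaussian integration by parts gives
$$r=\mathbb E\tanh\ell=\mathbb E\tanh^2\ell\le\mathbb E[\ell\tanh\ell]=\gamma r+\gamma(1-r)=\gamma.$$
Since $F_{U'}(\beta r)=a_0^2+\beta r/(1+\beta r)$, we obtain
$$\gamma\le2\tau+\frac{(1+\delta)\gamma}{1+\beta\gamma}.$$
Equivalently, $\beta\gamma^2\le(\delta+2\beta\tau)\gamma+2\tau$. Hence $\gamma=O(\delta+\sqrt\tau)$. ∎

The second lemma makes the attack sparse and small. It follows the coupling method of Marton (1986).

**Lemma A.7.** *Put $b=\tau/2+\alpha c\beta^2/4$. Without changing the law of $(x,\tilde X)$, the attack of Section 4.2 can be carried out so that, up to $o(1)$, the expected fraction of modified samples is at most $\sqrt{2b}$ and*
$$\mathbb E\|\tilde X-X\|_F^2/n\le16(b+3b^{1/4}).$$

*Proof.* Let $\mathcal N$ denote a standard Gaussian law. We use Talagrand's (1996) inequality $W_2^2(\cdot,\mathcal N)\le2\,\mathrm{KL}(\cdot\|\mathcal N)$.

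**1) One row.** Consider a law with density $\phi$ relative to $\mathcal N$ and divergence $D>0$. Its total variation distance from $\mathcal N$ is $e\le\sqrt{D/2}$. Keep the common part of the two laws fixed, and couple the remainders $\nu_\pm=(\phi-1)_\pm\mathcal N/e$ optimally in $W_2$. Since $-\phi\log\phi\le1-\phi$,
$$e\,\mathrm{KL}(\nu_+\|\mathcal N)\le D+e+e\log\tfrac1e,\qquad e\,\mathrm{KL}(\nu_-\|\mathcal N)\le e\log\tfrac1e.$$
The coupled rows differ with probability $e$. Their mean squared distance is at most
$$4\big(D+e+2e\log\tfrac1e\big)\le4(D+3D^{1/4}).$$

**2) All rows.** Apply this coupling to each row in turn, conditionally on the preceding rows. The conditional divergences sum to the total divergence. By Jensen's inequality, a law with divergence at most $bn$ can be coupled to pure noise with at most $n\sqrt{b/2}$ changed rows and squared distance at most $4n(b+3b^{1/4})$, both in expectation. The same holds if the divergence bound holds only on average over a conditioning variable.

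**3) The attack.** Fix $S$ and condition on $(x,X_S)$. The law of $X_B$ has divergence
$$\tfrac{\alpha d}2\big(\beta-\log(1+\beta)\big)\le\alpha d\beta^2/4$$
from pure noise. The average divergence of the law of $\tilde X_B$ is
$$I(x;\tilde X_B\mid X_S)+\mathbb E\,\mathrm{KL}(\mathrm{law}(X_B\mid X_S)\|\mathcal N)\le n\tau/2+\alpha d\beta^2/4.$$
For the first term, the attack uses $x$ only through $h$. The second term is bounded by convexity.

Couple both laws to the same pure noise. Then draw $\tilde X_B$ from the resulting conditional law given $(x,X)$. The triangle inequality gives the claim. ∎

Finally, we prove Theorem 5.4.

*Proof.* Since $\alpha=o(\delta)$ and $\beta\to c^{-1/2}$,
$$\sqrt{q_S}\sim\sqrt q\sim C_c\sqrt\delta,\qquad C_c=\frac{c^{1/4}}{\sqrt{1+\sqrt c}}.$$
Moreover, $1/(m-1)\le2\alpha=o(q)$. The two gaps
$$\Delta=\lambda_S-z_+=\frac{(\beta\sqrt{pc}-1)^2}\beta,\qquad\Delta'=\lambda'-z_+=\Delta+\frac{\alpha\delta}\beta$$
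are of order $\delta^2$. In particular $M=O(\delta^{-2})$.

**1) The integral.** Write $z=z_+-r$. For small $r>0$, the density of $\mu$ is
$$(1+o(1)+O(r))\,\frac{c^{1/4}\sqrt r}{\pi(1+\sqrt c)^2}.$$
Also $\lambda(1+\beta)/\beta\to(1+\sqrt c)^3$. Therefore
$$\sqrt{fg}\,d\mu=(1+o(1)+O(r))\,\frac{C_c\sqrt\alpha}\pi\,\frac{\sqrt r\,dr}{(\Delta+r)\sqrt{\Delta'+r}}.$$
The range $r\le\delta^2$ contributes $O(\sqrt\alpha)$. So does the range where $r$ is bounded away from zero, including any atom of $\mu$. In between, the last fraction equals $(1+O(\delta^2/r))\,dr/r$.

Take $\tau=\delta^{2-2\theta}$ with $0<\theta<1$. The factor $\sqrt{\tau f/(1+\tau f)}$ is $1-O(r/\tau)$ for $\delta^2\le r\le\tau$, and it is $O(\sqrt{\tau/r})$ for $r\ge\tau$. So the integral in $\Phi_\tau$ is asymptotic to
$$\frac{C_c\sqrt\alpha}\pi\log\frac\tau{\delta^2}=\frac{2\theta C_c}\pi\sqrt\alpha\log\frac1\delta.$$
The integral in $\Phi$ has the same asymptotics with $\theta=1$. Since $\log(1/\delta)\sim\log(1/\alpha)$,
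$$\frac{\Phi_\tau}{\sqrt q}\to1-\frac\theta{\sqrt s},\qquad\frac\Phi{\sqrt q}\to1-\frac1{\sqrt s}.\tag{13}$$

**2) Lower bounds.** Passing to the parameters $(\beta,pc,\alpha/p)$ multiplies each of $c$, $\alpha$, $\delta$ and $q$ by $1+o(1)$. The computation leading to (13) is unchanged. Theorem 5.2 then gives the lower bounds under both priors.

**3) Upper bounds.** Under the relaxed prior, $\kappa=0$. Proposition A.5 and (13) give relative overlap at most $|1-\theta/\sqrt s|+o(1)$ for every $\theta\in(0,1)$. Choose $\theta=\sqrt s$ if $s<1$, and let $\theta\uparrow1$ otherwise.

Under the binary prior, Lemma A.6 gives $\kappa=O(\tau^2)$. Hence
$$M\kappa=O(\delta^{2-4\theta}),\qquad\kappa/\tau=O(\delta^{2-2\theta}).$$
Both are $o(q)$ when $\theta<1/4$, so the same bound holds for these $\theta$. Choose $\theta=\sqrt s$ if $s<1/16$, and let $\theta\uparrow1/4$ otherwise.

**4) Size of the attack.** For each fixed $\theta<1$ we have $\tau\to0$, so $b\to0$ in Lemma A.7. When $\theta$ must approach an endpoint, let it do so slowly enough that all these limits persist. This proves part 3. ∎
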